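\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tv}{d_{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\bad}{bad}
\DeclareMathOperator{\cost}{cost}
\numberwithin{equation}{section}

\title{The Round Complexity of Locally Private Hypothesis Selection\\
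with the Optimal Approximation Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much interaction locally private hypothesis selection needs in order to reach the best possible approximation factor. Given a class $\cF$ of $k$ distributions and samples from an unknown distribution $h$, the learner must output a distribution $\hat h$, not necessarily in $\cF$, with $\tv(h,\hat h)\le 2\min_{f\in\cF}\tv(h,f)+\alpha$. With polynomially many samples, the factor $3$ is attainable in one round, whereas the known methods for the factor $2$ take polynomially many rounds.

We prove that for $\alpha=1/k$, every $r$-round algorithm with factor $2$ needs $\exp(k^{\Omega(1/r)})$ samples, for all $r$ up to order $\log k/\log\log k$. Interaction therefore has an exponential benefit for hypothesis selection, and this benefit persists against any constant number of rounds. The separation previously known in terms of $k$ was a factor of $\log k$, against a single round.

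Conversely, for every constant failure probability, we show that $O(\log^7(k/\alpha))$ rounds and quasi-polynomially many samples suffice for the factor $2$. Together, the two results show that the round complexity with quasi-polynomially many samples is $\log^{\Theta(1)}k$. Both also hold for statistical query algorithms.
\end{abstract}

\section{Introduction}

In hypothesis selection, a learner sees samples from an unknown distribution $h$ and must estimate it almost as well as the best of $k$ given candidates. Without privacy, $O(\log k)$ samples suffice at any fixed accuracy \cite{Yat85,DL01}. Under local differential privacy (LDP), where each user randomizes her own sample before reporting it \cite{War65,KLNRS11}, $\Omega(k)$ samples are necessary \cite{GKK20}.

In the local model the number of \emph{rounds} is a second resource. Pour, Ashtiani and Asoodeh \cite{PAA24} showed that $O(k)$ samples suffice with $O(\log\log k)$ rounds. A single round requires $\Omega(k\log k)$ samples \cite{GKK20}, so interaction provably helps. Their algorithm has approximation factor $9$. For any factor of at least $3$, however, interaction can save no more than a factor $O(k\log k)$, because all pairs of candidates can be compared in one round.

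The best possible factor is $2$ \cite{BKM19}. In this work we show that at this factor a few rounds are exponentially worse than many, and we determine up to a polynomial how many rounds are needed.

\subsection{Hypothesis selection with the optimal factor}

\begin{definition}[Hypothesis Selection]
Let $\cF=\{f_1,\dots,f_k\}$. An algorithm is a \emph{$(C,\alpha,\beta)$-selector} for $\cF$ if, for every distribution $h$, given i.i.d.\ samples from $h$, it outputs a distribution $\hat h$ such that with probability at least $1-\beta$,
\[
\tv(h,\hat h)\le C\min_j\tv(h,f_j)+\alpha .
\]
It is \emph{proper} if $\hat h$ always belongs to $\cF$.
\end{definition}

When the sample size may not depend on the domain, the optimal factor is $3$ for proper selectors and $2$ in general \cite{CDSS14,BKM19}. The factor $2$ can be reached by iteratively reweighting the candidates \cite{BKM19,BBEKM21,KST26}. In the local model this takes $\mathrm{poly}(k/\alpha)$ samples and $O(\log k/\alpha^2)$ rounds (Proposition~\ref{prop:mw}). The tournaments of \cite{GKK20,PAA24} need far fewer rounds, which suggests the following questions.

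\begin{quote}
Can the optimal factor be attained in $O(\log\log k)$ rounds with a reasonable number of samples? If not, are polynomially many rounds necessary?
\end{quote}

If ``reasonable'' means quasi-polynomial, the answer to both questions is no.

\subsection{Results and discussion}

\begin{theorem}[Lower Bound]\label{thm:lower}
There is a constant $c>0$ such that the following holds. Let $k_0=\min\{k,1/\alpha\}$ be sufficiently large and let $1\le r\le c\log k_0/\log\log k_0$. There is a class of at most $k$ distributions for which every $r$-round $\eps$-LDP $(2+\alpha,\alpha,1/10)$-selector uses at least
\[
\exp\bigl(k_0^{c/r}-\eps\bigr)
\]
samples. This holds even if each user may be queried in every round.
\end{theorem}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $k\ge2$, $\alpha,\beta\in(0,1)$ and $L=\log(k/\alpha\beta)$. Every class of $k$ distributions has an $\eps$-LDP $(2,\alpha,\beta)$-selector with $O(L^7/\beta)$ rounds and $2^{O(L^{10}/\beta^2)}/\min\{\eps^2,1\}$ samples. Each user sends a single bit.
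\end{theorem}

\begin{corollary}[Round Complexity of the Optimal Factor]
Let $\alpha=1/k$, $\beta=1/10$ and $\eps=1$. To attain the factor $2$ with $\exp(\log^{O(1)}k)$ samples, $\Omega(\log k/\log\log k)$ rounds are necessary and $O(\log^7k)$ rounds are sufficient.
\end{corollary}

Table~\ref{tab} compares these bounds with earlier ones. We discuss them below.

\begin{table}[t]
\small\centering
\begin{tabular}{|c|c|c|c|}
\hline
Method & Factor & \#Rounds & \#Samples\\ \hline
\cite{GKK20} & $27$ & $O(\log\log k)$ & $\tilde O(k)/\alpha^2$\\ \hline
\cite{KPRW25} & $13$ & $1$ & $\tilde O(k^{3/2})/\alpha^2$\\ \hline
\cite{PAA24} & $9$ & $O(\log\log k)$ & $O(k)/\alpha^2$\\ \hline
Minimum distance \cite{MS08} & $3$ & $1$ & $\tilde O(k^2)/\alpha^2$\\ \hline
Reweighting (Proposition~\ref{prop:mw}) & $2$ & $O(\log k/\alpha^2)$ & $\mathrm{poly}(k/\alpha)$\\ \hline
Theorem~\ref{thm:upper} & $2$ & $O(\log^7(k/\alpha))$ & $\exp(O(\log^{10}(k/\alpha)))$\\ \hline
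Theorem~\ref{thm:lower} & $2$ & $r$ & at least $\exp(\min\{k,1/\alpha\}^{\Omega(1/r)})$\\ \hline
\end{tabular}
\caption{Locally private hypothesis selection for $\eps=1$ and $\beta=1/10$.}\label{tab}
\end{table}

{\bf The benefit of interactivity.} Take $\alpha=1/k$. With enough rounds, $\mathrm{poly}(k)$ samples suffice. With any constant number of rounds, $\exp(k^{\Omega(1)})$ samples are necessary. With $O(\log\log k)$ rounds, $\exp(k^{\Omega(1/\log\log k)})$ are still necessary.

{\bf Constant accuracy.} The obstruction does not require $\alpha$ to shrink with $k$.

\begin{theorem}\label{thm:const}
For all $r,M\ge1$ there is $\alpha=(2rM)^{-O(r)}$ such that, as $k\to\infty$, $r$-round $1$-LDP $(2+\alpha,\alpha,\alpha)$-selection among $k$ distributions requires $\Omega_{r,M}(k^{M/2})$ samples.
\end{theorem}

{\bf The statistical query viewpoint.} Statistical queries can be simulated in the local model round by round \cite{KLNRS11}. Theorem~\ref{thm:lower} therefore also bounds the number of queries, or their inverse tolerance, for any $r$-round statistical query algorithm. Our upper bound uses only approximate expectations of bounded functions. Both results can thus be read without reference to privacy.

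{\bf Techniques.} For the lower bound, we show that a factor-$2$ selector must learn a certain weighted median of the candidates. We then encode a chain of masked parities in the digits of that median. For the upper bound, we analyze algorithms that are \emph{saturated}, meaning that more queries in the same rounds would not help them. We then assemble a median test from tests that are low-degree polynomials in the weights, so that they can be asked before the weights are known.

{\bf What remains open.} Our upper bound is existential and makes no claim about running time. We do not know whether polylogarithmically many rounds suffice with polynomially many samples, or with a polylogarithmic dependence on $1/\beta$. The exponent of $\log k$ in the round complexity is determined only up to the range between $1$ and $7$.

\subsection{Related work}

Locally private hypothesis selection was introduced in \cite{GKK20} and developed in \cite{PAA24,KPRW25}. These works give proper selectors. Bousquet, Kane and Moran \cite{BKM19} obtained the factor $2$ by seeking a distribution that is no farther than $h$ from each candidate. We use this reduction and their convex-duality view of it. Its non-private sample and time complexity were improved in \cite{BBEKM21,KST26}. The random perturbations in our lower bound follow the proofs that the factors $2$ and $3$ cannot be improved \cite{CDSS14,BKM19}.

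Exponential benefits of interaction in the local model are known for masked parity \cite{KLNRS11} and for learning linear classifiers \cite{DF19,DF20}. Joseph, Mao and Roth \cite{JMR20} separate $r$ rounds from $r+1$ using pointer chasing. The masking in our construction comes from \cite{KLNRS11}, and its analysis is the orthogonality argument of \cite{BFJKMR94}. What is new is the embedding into selection among only polynomially many candidates.

Our upper bound uses three general ideas from elsewhere: the passage to a Bayesian problem by the minimax theorem, as in \cite{BDKP15}; energy increments, as in regularity lemmas \cite{FK99}; and weight doubling, as in \cite{Cla95}.

\section{Preliminaries}

{\bf Notation.} We view distributions on a finite domain $\cX$ as vectors. We write $\ip{\phi}{q}=\sum_x\phi(x)q(x)$ and $\|\cdot\|$ for the $\ell_1$ norm, so $\tv(p,q)=\frac12\|p-q\|$. For a weight vector $\lambda$ and $C\subseteq[k]$, let $\lambda(C)=\sum_{j\in C}\lambda_j$. No bound depends on $|\cX|$, and Appendix~\ref{app:final} treats general domains.

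\subsection{Locally private algorithms}

There are $n$ users, each holding one sample. In each of $r$ rounds, the server chooses a randomizer with countable range for each user, as a function of the earlier messages and its own coins. The user applies it to her sample and publishes the result. The algorithm is \emph{$\eps$-LDP} if, for every user and every partial transcript, the product of the probabilities of her messages changes by a factor of at most $e^\eps$ when her sample is changed.

\subsection{The statistical query viewpoint}

A \emph{query} is a function $\phi:\cX\to[-1,1]$. To answer it, we ask $O(1/(\tau^2\min\{\eps^2,1\}))$ fresh users to round $\phi(x)$ to a sign without bias and to apply randomized response. The debiased average estimates $\ip\phi h$ with mean squared error at most $\tau^2$. We call $\tau$ the \emph{noise level}.

A \emph{statistical query algorithm} (SQA) chooses the queries of each round as a function of the earlier answers. Its \emph{size} is the largest total number of queries it can ask. Its \emph{certified distances} are the random variables
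\[
y_j=\max\{\ip{\phi}{h-f_j}:\phi\text{ was asked}\}\ \le\ \|h-f_j\| .
\]
For $q\in\R^\cX$, define the convex function $G_j(q)=\|q-f_j\|+|\ip1q-1|$.

\begin{fact}\label{fact:round}
From any $q\in\R^\cX$ one can obtain a distribution $\hat q$ with $\|\hat q-f_j\|\le G_j(q)$ for all $j$. Hence if $G_j(q)\le\|h-f_j\|+2\alpha$, then $\tv(h,\hat q)\le2\tv(h,f_j)+\alpha$.
\end{fact}
\begin{proof}
Replacing $q$ by its positive part does not increase $G_j$. A nonnegative $q$ is at distance exactly $|\ip1q-1|$ from some distribution. Both claims now follow from the triangle inequality.
\end{proof}

\subsection{The existing iterative approach}

The following is the reweighting method of \cite{BBEKM21,KST26}, restated for the local model.

\begin{proposition}\label{prop:mw}
There is an $\eps$-LDP $(2,\alpha,1/10)$-selector with $O(\log k/\alpha^2)$ rounds and $\mathrm{poly}(k/\alpha)/\min\{\eps^2,1\}$ samples.
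\end{proposition}
\begin{proof}
Given a distribution $\lambda$ on $[k]$, let $q$ minimize $\sum_j\lambda_j\|q-f_j\|$ subject to $\ip1q=1$. By optimality there are queries $\psi_j$ such that $\ip{\psi_j}{q-f_j}=\|q-f_j\|$ and $\sum_j\lambda_j\psi_j$ is constant. The numbers $a_j=\ip{\psi_j}{q-h}$ satisfy $\lambda\cdot a=0$ and $\|q-f_j\|\le\|h-f_j\|+a_j$. Estimate them to within $\alpha/2$ and update $\lambda$ by multiplicative weights. After $O(\log k/\alpha^2)$ rounds, each $a_j$ has average at most $2\alpha$. Apply Fact~\ref{fact:round} to the average of the vectors $q$.
\end{proof}

\section{A hard class for algorithms with few rounds}\label{sec:hard}

The notation introduced in this section is used only here and in Appendix~\ref{app:lower}. Let $R=r+1$, and fix integers $B\ge M\ge1$ and $\Gamma\ge RM$. Put $W=\binom BM$ and $\zeta=1/(8\Gamma)$.

\subsection{A chain of masked parities}

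The \emph{secret} $S=(S_1,\dots,S_R)$ consists of independent uniformly random $M$-subsets of $[B]$. We identify it with a subset of $[R]\times[B]$. For $w\in\{\pm1\}^{[R]\times[B]}$, let $N_t(w)$ be the number of $b\in S_t$ with $w_{t,b}=-1$. Let $\chi_t=(-1)^{N_t}$ and $\chi_0=1$, and define
\[
g=\sum_{t=1}^R\zeta^t\chi_{t-1}N_t,\qquad\text{so that}\quad |g|\le2M\zeta\le\tfrac14 .
\]
Informally, the parity $\chi_{t-1}$ hides the $t$-th term until $S_{t-1}$ is known, so each round reveals only one more set.

Each parity can also be read from a digit of $g(w)$ itself. This lets us describe $g$ as the minimizer of a convex function that is \emph{linear} in the secret. Let $\Lambda:\R\to[-1,1]$ be the $4$-Lipschitz function that equals $(-1)^i$ within distance $1/4$ of each integer $i$. Define
\[
\ell_{t,b}(w,q)=\zeta^t\,\one[w_{t,b}=-1]\int_0^q\Lambda(u/\zeta^{t-1})\,du,\qquad
V_\sigma(w,q)=\frac{q^2}2+\sum_{t,b}\sigma_{t,b}\,\ell_{t,b}(w,q).
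\]

\begin{lemma}\label{lem:convex}
If $\|\sigma\|\le\Gamma$, then $V_\sigma(w,\cdot)$ is $\frac12$-strongly convex and $|\partial_qV_\sigma|\le2$ on $[-1,1]$. For $\sigma=-\one_S$ and all $q$,
\[
V_\sigma(w,q)-V_\sigma(w,g(w))\ge\tfrac14(q-g(w))^2 .
\]
\end{lemma}

\subsection{The candidates}

Although there are $W^R$ secrets, a small set of vectors $\sigma$ can stand in for all of them.

\begin{definition}
A finite set $\Sigma$ of vectors with $\|\sigma\|\le\Gamma$ is \emph{$p$-dominating} if for every $S$ there is a distribution on $\Sigma$ under which $\Pr[\sigma\cdot X\ge-\one_S\cdot X]\ge p$ for every $X\in\R^{[R]\times[B]}$.
\end{definition}

For $\sigma\in\Sigma$, let $F_\sigma(w,\cdot):[0,1)\to[-1,1]$ be the quantile function of the law on $[-1,1]$ whose distribution function on $[-1,1)$ is $\frac12+\frac14\partial_qV_\sigma(w,q)$. Differentiating in $q$ shows that for $q,q'\in[-1,1]$,
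\begin{equation}\label{eq:quantile}
\int_0^1\bigl(|q-F_\sigma(w,u)|-|q'-F_\sigma(w,u)|\bigr)du=\tfrac12\bigl(V_\sigma(w,q)-V_\sigma(w,q')\bigr).
\end{equation}
Let $K=30000\,\zeta^{-2R}$ and $J=K^2W$, and let $P\in[K^2,2K^2]$ be a prime. The domain consists of the points
\[
x=(w,z,a,v,e)\in\{\pm1\}^{[R]\times[B]}\times\mathbb Z_P\times[J]\times[K]\times\{\pm1\}.
\]
There is one candidate for each $i=(\sigma,s_0,s_1)\in\Sigma\times\mathbb Z_P^2$. Its density with respect to the uniform distribution is
\[
f_i(x)=1+\frac{eF_i(x)}{3K},\qquad F_i(x)=F_\sigma\Bigl(w,\frac{(s_0+s_1z)\bmod P}{P}\Bigr).
\]

\begin{theorem}[Analysis of the Hard Class]\label{thm:hard}
Let $\Sigma$ be $p$-dominating. Every $r$-round $\eps$-LDP $(2+K^{-2},K^{-2},0.9p)$-selector for this class uses more than $e^{-\eps}\sqrt W/(100r)$ samples.
\end{theorem}

Appendix~\ref{app:lower} proves this theorem and derives Theorems~\ref{thm:lower} and~\ref{thm:const} from two choices of $\Sigma$.

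\section{Saturated statistical query algorithms}

We turn to the upper bound. Until Section~\ref{sec:overall}, $h$ is drawn from a known, finitely supported prior. All probability spaces are then finite, and an SQA can compute conditional expectations given its answers.

An \emph{extension of $\cA$ by $S$ queries} is an SQA with the same number of rounds that runs $\cA$ unchanged and asks at most $S$ additional queries alongside it. The additional queries may depend on all answers from earlier rounds.

\begin{definition}[Saturation]
Let $\cP$ be a real-valued function on $T$-round SQAs. An SQA is \emph{$(S,\delta)$-saturated} for $\cP$ if no extension by $S$ queries increases $\cP$ by more than $\delta$.
\end{definition}

\begin{fact}\label{fact:sat}
If $\cP$ takes values in an interval of length $D$, then every SQA has an $(S,\delta)$-saturated extension by at most $SD/\delta$ queries.
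\end{fact}

Indeed, one can keep extending for as long as saturation fails. Saturation costs samples but no rounds.

\section{An algorithm with polylogarithmically many rounds}

The algorithm has three layers. The first certifies one weighted average of the distances. The second uses this to reduce the error for most candidates by a constant factor. The third passes from most candidates to the best one.

\subsection{Certifying a weighted median}\label{sec:core}

Fix queries $\phi_1,\dots,\phi_k$ and let $\phi_0=1$. A \emph{weighting} for an SQA $\cA$ is a pair $(\lambda,\kappa)\in\R_{\ge0}^k\times\R^{k+1}$ that is a function of $h$ and the answers of $\cA$, and satisfies $\|\kappa\|\le\|\lambda\|\le2$. We write $g=\sum_a\kappa_a\phi_a$ and
\[
\Phi(\lambda,g)=\min_{q\in\R^\cX}\ \sum_j\lambda_j\|q-f_j\|+\ip gq .
\]
A minimizer is a pointwise weighted median, shifted by $g$. Let $\cH_t$ be the $\sigma$-algebra generated by the first $t$ rounds of $\cA$. A superscript $t$ on $\lambda$, $\kappa$ or $g$ denotes conditional expectation given $\cH_t$.

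\begin{theorem}[Certification]\label{thm:core}
Let $m\ge2$ and $L\ge\log_2k$ be integers, and let $\eta=2^{-L}$. There are $T=O(L^5)$, depending only on $L$, and $S=2^{O(mL^2)}$ such that the following holds at any noise level $\tau\le1/S$. Let $(\lambda,\kappa)$ be a weighting for a $T$-round SQA $\cA$. Suppose that for all $0\le t\le T$:
\begin{enumerate}
\item[(a)] $\E\|(\lambda-m\lambda^t)_+\|\le\eta^2$;
\item[(b)] $\E\bigl\|\E[(\lambda,\kappa)\mid\cG_t]-(\lambda^t,\kappa^t)\bigr\|\le\eta^2$ whenever $\cG_t$ is generated by the first $t$ rounds of an extension of $\cA$ by $S$ queries.
\end{enumerate}
Then some extension of $\cA$ by $S$ queries has certified distances $y$ with
\[
\E[\lambda\cdot y+\ip gh]\ \ge\ \E\,\Phi(\lambda,g)-O(kL^3\eta).
\]
\end{theorem}

If the weighting were known, one round would suffice: we would ask optimal tests $\psi_j$ that are \emph{balanced}, meaning $\lambda\cdot\psi+g=0$. The difficulty is that the answers change our estimate of the weighting and so destroy the balance. We ask an unbalanced test in one round and repair it in the next. Both are multiplied by a polynomial in the future weights, which vanishes wherever the candidates needed for the repair lose their weight. At any given point this rarely happens more than $O(L^2)$ times. The proof is in Appendix~\ref{app:core}.

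\subsection{Shrinking the slack}

Fix a distribution $\mu$ on $[k]$. For $y\in\R^k$ and a \emph{slack} $\sigma>0$, let
\[
\bad_\sigma(y)=\min_{q\in\R^\cX}\ \mu\{j:G_j(q)>y_j+\sigma\}.
\]

\begin{theorem}[Shrinking]\label{thm:shrink}
Let $\gamma\in(0,1)$ and $\sigma\in(0,2]$, and let $L\ge C\log(4k/\gamma\sigma)$ be an integer, where $C$ is a large constant. Let $\phi_1,\dots,\phi_k$ be queries and put $y_j^0=\ip{\phi_j}{h-f_j}$. There is $S^*=2^{O(L^8/\gamma^2)}$ such that, at any noise level $\tau\le1/S^*$, some SQA with $O(L^5)$ rounds and size at most $S^*$ has certified distances $y$ with
\[
\E\bad_{3\sigma/4}(y)\le\E\bad_\sigma(y^0)+7\gamma .
\]
\end{theorem}

The proof, in Appendix~\ref{app:shrink}, applies Theorem~\ref{thm:core} to the dual solution of a linear program. One use of saturation gives condition (a), after discarding candidates of expected mass at most $\gamma$. A second use gives condition (b).

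\subsection{The overall algorithm}\label{sec:overall}

Iterating Theorem~\ref{thm:shrink} and applying the minimax theorem removes the prior. From now on $L=\lceil C'\log(k/\alpha\beta)\rceil$ for a large constant $C'$.

\begin{lemma}\label{lem:dense}
For every $\mu$ and every noise level below some $2^{-O(L^{10}/\beta^2)}$, there is a randomized SQA $\cA_\mu$ with $O(L^6)$ rounds and size $2^{O(L^{10}/\beta^2)}$ that does the following. For each $j$, it outputs its estimate $\hat y_j$ of $\ip{\phi}{h-f_j}$ for one of its queries $\phi$. For every $h$, it satisfies $\E\bad_{3\alpha/2}(\hat y)\le\beta/20$.
\end{lemma}

The selector of Theorem~\ref{thm:upper} gives every candidate weight $1$ and repeats the following steps $I=\lceil2\log_2k/\beta\rceil$ times.
\begin{enumerate}
\item Run $\cA_\mu$ with $\mu$ proportional to the current weights.
\item Record a vector $q$ that attains $\bad_{3\alpha/2}(\hat y)$.
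\item Double the weight of every $j$ with $G_j(q)>\hat y_j+3\alpha/2$.
\end{enumerate}
It then picks a recorded $q$ uniformly at random and outputs $\hat q$. Appendix~\ref{app:final} completes the analysis.

\appendix

\section{Analysis of Theorem~\ref{thm:hard} (The hard class)}\label{app:lower}

Throughout this appendix, $\E_x$ is the average over a uniform point of the domain.

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Each $\partial_q\ell_{t,b}$ is bounded by $\zeta$ and is $4\zeta$-Lipschitz. The first claim follows because $\zeta\Gamma=1/8$.

Since $1/\zeta$ is an even integer, $g/\zeta^{t-1}$ is the sum of an even integer, of $\pm N_{t-1}$ (with $N_0=0$), and of a remainder of absolute value at most $2M\zeta\le1/4$. Hence $\Lambda(g/\zeta^{t-1})=\chi_{t-1}$. For $\sigma=-\one_S$, the derivative of $V_\sigma$ at $g$ is therefore $g-\sum_t\zeta^tN_t\chi_{t-1}=0$. Strong convexity gives the second claim.
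\end{proof}

Fix an $r$-round $\eps$-LDP algorithm with $1\le n\le e^{-\eps}\sqrt W/(100r)$ users. In particular $W\ge10^4$. Write the density of its output $\hat h$ as $1+eQ_0(x)/(3K)$. Let $Q_1$ be $Q_0$ clipped to $[-3K,3K]$, and let $Q$ be $Q_0$ clipped to $[-1,1]$.

\subsection{The last set cannot be learned}

\begin{lemma}\label{lem:hide}
If the samples have density $\bar h=1+eg/(3K)$, then $\E_x(Q-g)^2\ge\zeta^{2R}/8$ with probability at least $0.98$ over $S$ and the execution.
\end{lemma}
\begin{proof}
Consider one user in round $t$. Let $\varphi(x)$ be the product of the probabilities of her earlier messages when her sample is $x$. Let $\varphi_o(x)$ be the same product including a next message $o$, so that $\sum_o\varphi_o=\varphi$. Given $S$ and the transcript, the users' samples are independent, and this user sends $o$ with probability $\E_x[\varphi_o\bar h]/\E_x[\varphi\bar h]$.

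Define an \emph{ideal} execution by replacing $\bar h$ in this formula, in round $t$, with
\[
\bar h_t=1+\frac e{3K}\sum_{s\le t}\zeta^s\chi_{s-1}N_s .
\]
In the ideal execution, $(S_t,\dots,S_R)$ is independent of the earlier sets and the transcript before round $t$.

Let $s>t$. As $S_{s-1}$ varies, the $W$ functions $\chi_{s-1}$ are orthonormal. Bessel's inequality gives
\[
\E_{S_{s-1}}\bigl|\E_x[\varphi_o\,e\,N_s\,\chi_{s-1}]\bigr|\le M\max\varphi_o/\sqrt W .
\]
By privacy, $\sum_o\max\varphi_o\le e^\eps\sum_o\min\varphi_o\le e^\eps\min\varphi$. The total variation distance between the real and ideal laws of the message is at most $\sum_o|\E_x[\varphi_o(\bar h-\bar h_t)]|/\min\varphi$. Its expectation over $S_t,\dots,S_R$ is thus at most $e^\eps/\sqrt W$. Summing over users and rounds, the two executions can be coupled, with the same $S$, so that they differ with probability at most $nre^\eps/\sqrt W\le0.01$.

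In the ideal execution, $S_R$ is independent of $(Q,S_1,\dots,S_r)$. Two different values of $S_R$ give functions $g,g'$ with $\E_x(g-g')^2\ge\zeta^{2R}/2$. So at most one of the $W$ values has $\E_x(Q-g)^2<\zeta^{2R}/8$.
\end{proof}

\subsection{A selector would have to learn it}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Draw $S$. Draw $i=(\sigma,s_0,s_1)$, with $\sigma$ from the dominating distribution for $S$ and $(s_0,s_1)$ uniform. Draw $\omega\in[K]^J$ uniformly. The target has density
\[
h=1+\frac{eH}{3K},\qquad H=F_i+K(g-F_i)\one[v=\omega_a].
\]
This is a density because $|H|\le3K$ and $H$ does not depend on $e$. Moreover, $\E_\omega h=\bar h$ and $6K\,\tv(h,f_i)=\E_x|g-F_i|$.

The $a$-coordinates of the samples are uniform, so they are distinct except with probability at most $n^2/J\le0.01$. On this event, the joint law of $S$, $i$, the samples and the transcript is the same as if the samples came from $\bar h$. Lemma~\ref{lem:hide} shows that with probability at least $0.97$, the $a$-coordinates are distinct and $\E_x(Q-g)^2\ge\zeta^{2R}/8$.

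Condition on such an outcome of $S$, the samples and the output. Since $\bar h$ does not depend on $i$, the index $i$ still has its original law given $S$. The $\omega_a$ with unsampled $a$ are still uniform and independent of $i$. We expose the remaining randomness in three steps.

\emph{The vector $\sigma$.} Apply the definition of $p$-dominating to $X_{t,b}=\E_x[\ell_{t,b}(w,Q)-\ell_{t,b}(w,g)]$. By Lemma~\ref{lem:convex}, with probability at least $p$,
\[
\E_x[V_\sigma(w,Q)-V_\sigma(w,g)]\ge\tfrac14\E_x(Q-g)^2\ge\zeta^{2R}/32 .
\]

\emph{The pair $(s_0,s_1)$.} Let $\Delta=\E_x[|Q-F_i|-|g-F_i|]$. The integrand in \eqref{eq:quantile} is monotone in $u$ and lies in $[-2,2]$. Hence the mean of $\Delta$ is at least $\zeta^{2R}/64-4/P$. Also, $\Delta$ is an average over $z$ of $P$ pairwise independent terms in $[-2,2]$, so its variance is at most $4/K^2$. By Chebyshev's inequality, with probability at least $0.99$,
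\[
\Delta\ge\zeta^{2R}/64-24/K>409/K .
\]

\emph{The vector $\omega$.} By Markov's inequality, with probability at least $0.99$,
\[
\E_x\bigl[|Q_1-F_i|\,\one[v=\omega_a]\bigr]\le100\Bigl(\frac{\E_x|Q_1-F_i|}K+\frac{4Kn}J\Bigr).
\]
We have $|H-Q_1|=|F_i-Q_1|$ when $v\ne\omega_a$, and $|H-Q_1|\ge K|g-F_i|-|F_i-Q_1|$ otherwise. Since $800Kn/J\le1/K$,
\[
6K\,\tv(h,\hat h)\ge\E_x|H-Q_1|\ge\E_x|g-F_i|+\Bigl(1-\frac{200}K\Bigr)\E_x|Q_1-F_i|-\frac1K .
\]
Now $|Q_1-F_i|\ge|Q-F_i|$ and $|Q-F_i|\le2$. The right side is therefore at least
\[
2\E_x|g-F_i|+\Delta-\frac{401}K>2\E_x|g-F_i|+\frac8K\ge6K\Bigl((2+K^{-2})\tv(h,f_i)+K^{-2}\Bigr).
\]

The algorithm thus fails with probability at least $0.97\cdot0.98\,p>0.9p$ on the random target, and hence on some fixed target.
\end{proof}

\subsection{Choice of parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $B=2M$, so $W\ge2^M$. Let $\xi$ be uniform on a symmetric $4$-wise independent family of at most $2(2RB)^4$ sign vectors. Let $\sigma=10RM\xi$ and $\Gamma=10R^2MB$. Since $\E(\xi\cdot X)^4\le3\|X\|_2^4$, symmetry and the Paley--Zygmund inequality give $\Pr[\xi\cdot X\ge\|X\|_2/10]\ge0.99^2/6>0.16$. As $|\one_S\cdot X|\le RM\|X\|_2$, the family is $0.16$-dominating, and $0.9\cdot0.16>1/10$.

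The number of candidates and $K^2$ are both at most $(RM)^{CR}$ for an absolute constant $C$. Choose $M=\lfloor k_0^{1/(CR)}/R\rfloor$, so that both are at most $k_0$. For small enough $c$, the bound on $r$ gives $M\ge k_0^{1/(4Cr)}\ge\log^2k_0$. Then $\sqrt W/(100r)\ge\exp(k_0^{c/r})$, and Theorem~\ref{thm:hard} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Let $\Gamma=RM$, and let $\Sigma$ consist of the $RB$ standard basis vectors multiplied by $-RM$. For a uniformly random coordinate in $S$, the mean of $\sigma\cdot X$ is $-\one_S\cdot X$. So $\Sigma$ is $1/(RM)$-dominating. Here $K=(2rM)^{O(r)}$ does not depend on $B$. Take $\alpha=K^{-2}$ and $B=\lfloor k/(RP^2)\rfloor$, so that $W=\Omega_{r,M}(k^M)$.
\end{proof}

\section{Analysis of Theorem~\ref{thm:core} (Certification)}\label{app:core}

Let $n=2L+1$ and $N=200nL$. Since $|g(x)|\le\|\lambda\|\le2$, the concave function $\Phi$ takes values in $[-2,2]$. It has a minimizer that lies pointwise between $\min_jf_j$ and $\max_jf_j$. The same holds for conditional expectations of $(\lambda,g)$.

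\subsection{A window of rounds}

Let $\Phi_t=\E\Phi(\lambda^t,g^t)$ and $e_t=\Phi_t-\E\Phi(\lambda,g)$. By Jensen's inequality, $e_t\in[0,4]$ is non-increasing. We claim that some $s=O(N^2L)$ satisfies
\begin{equation}\label{eq:window}
N(\Phi_s-\Phi_{s+2N})\le e_s+\eta .
\end{equation}
If \eqref{eq:window} fails at $s$, then $e_{s+2N}\le(1-1/N)e_s$ and $e_s>\eta/N$. It can therefore fail at only $O(NL)$ consecutive multiples of $2N$. Fix such an $s$. We take $T=O(N^2L)=O(L^5)$ large enough that $s+2N<T$.

Let $\theta$ be a minimizer for $(\lambda^s,g^s)$ as above, and let $d_j=\theta-f_j$. These are $\cH_s$-measurable. Both $\theta\ge0$ and $|d_j|$ are at most $\sum_if_i$, which has total mass $k$.

\subsection{Classes and costs}

The definitions in this and the next subsection are made separately at each $x\in\cX$, and we omit $x$ from the notation.

Let $D=\max_j|d_j|$. Partition $[k]$ into $n$ possibly empty \emph{classes} $C_l$. The class $C_0$ contains the $j$ with $|d_j|\le\eta D$. The remaining indices are grouped by the sign of $d_j$ and by the $i\in[L]$ for which $|d_j|\in(2^{-i}D,2^{1-i}D]$.

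For $u\in[-1,1]$, let $\cost_j(u)=|d_j|-ud_j\ge0$. For $\lambda'\ge0$ and a real $g'$ with $|g'|\le\|\lambda'\|$, linear programming duality gives
\begin{align*}
B(\lambda',g')&:=\min\Bigl\{\sum_j\lambda'_j\cost_j(\psi_j):\ \psi\in[-1,1]^k,\ \lambda'\cdot\psi+g'=0\Bigr\}\\
&=\sum_j\lambda'_j|d_j|+g'\theta-\min_{q\in\R}\Bigl(\sum_j\lambda'_j|q-f_j|+g'q\Bigr).
\end{align*}
Thus $B$ is nonnegative, convex and positively homogeneous. Since $\theta$ is $\cH_s$-measurable,
\begin{equation}\label{eq:breg}
\E\sum_xB(\lambda^t,g^t)=\Phi_s-\Phi_t\qquad\text{for }t\ge s .
\end{equation}

\subsection{Construction of the test}

We use the degree-$m$ polynomial $p(v)=v\bigl(\frac{m-v}{m-1}\bigr)^{m-1}$. By Bernoulli's inequality and $1+u\le e^u$,
\begin{equation}\label{eq:p}
\max\{0,1-(v-1)^2\}\le p(v)\le ve^{1-v}\le1\qquad\text{for }0\le v\le m .
\end{equation}

Let $\cG_t$ be generated by the first $t$ rounds of the extension, whose queries are specified below. We maintain a \emph{mass} $\Omega\in(0,1)$ and a vector $\psi\in[-1,1]^k$ that is constant on each class. Initially $\Omega=\eta$, with $\psi_j=0$ on $C_0$ and $\psi_j=\operatorname{sign}d_j$ elsewhere. There are $N$ steps, at times $t=s,s+2,\dots,s+2N-2$. At the start of step $t$, the pair $(\Omega,\psi)$ is $\cG_t$-measurable.

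Let $A_t$ be the event that $\|(\lambda^{t+2}-m\lambda^t)_+\|\le\eta$. By (a) and the inequalities of Jensen and Markov, $\Pr[A_t]\ge1-\eta$. Put
\[
w_l=\lambda^t(C_l)+\eta,\qquad w_l'=\lambda^{t+2}(C_l)+\eta,\qquad v_l=\frac{w'_l}{w_l},\qquad\rho=\one_{A_t}\prod_lp(v_l).
\]
On $A_t$ every $v_l$ is at most $m$, so $\rho\in[0,1]$. Note that $\rho$ is defined by $\cA$ alone. The following quantities therefore do not depend on the additional queries of round $t+2$:
\[
(\bar\rho,\tilde\lambda,\tilde g)=\E\bigl[\rho\cdot(1,\lambda^{t+2},g^{t+2})\mid\cG_{t+1}\bigr].
\]
Let $\psi^\circ$ attain the minimum in $B(\tilde\lambda,\tilde g)$. On each class, let $\psi^*$ be the $\tilde\lambda$-weighted average of $\psi^\circ$, or $0$ if the class has no weight. Then $\tilde\lambda\cdot\psi^*+\tilde g=0$. With $\omega=\Omega(1-\Omega)/4$, the update is
\[
\Omega'=\Omega+\omega\bar\rho\rho,\qquad
\psi_j'=\psi_j+b_l(\psi_j^*-\psi_j)\quad(j\in C_l),\qquad
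b_l=\frac{\omega}{\Omega'}\cdot\frac{\rho\,\tilde\lambda(C_l)}{w_l'} .
\]
By \eqref{eq:p}, $\rho/v_l\le e$ and $\rho v_l\le4/e$. Hence $\rho/w'_l\le e/w_l$ and $\tilde\lambda(C_l)\le4w_l/e$, which gives
\begin{equation}\label{eq:four}
\rho\,\tilde\lambda(C_l)/w_l'\le4 .
\end{equation}
Since $\omega/\Omega'\le1/4$, we get $b_l\in[0,1]$, and so $\psi'\in[-1,1]^k$. For $j\in C_l$, the increment of $\Omega\psi_j$ is
\begin{equation}\label{eq:inc}
\Delta_j=\Omega'\psi'_j-\Omega\psi_j=\omega\bar\rho\rho\,\psi_j+\omega\frac{\rho\,\tilde\lambda(C_l)}{w_l'}(\psi^*_j-\psi_j).
\end{equation}

{\bf The queries.} Let $U=(\one_{A_t},\lambda^{t+2},\kappa^{t+2})$ and $Z=\lambda^{t+2}\cdot\psi+g^{t+2}$. Then $\rho$, $Z$ and $\rho/w'_l$ are polynomials in $U$, the last because $v$ divides $p(v)$. They have degree $O(mL)$, and their coefficients are $\cG_t$-measurable functions of $x$ bounded by $2^{O(mL^2)}$.

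To \emph{ask a polynomial} of this kind means to ask each of its $2^{O(mL^2)}$ coefficients, after rescaling. For large enough $S$, this estimates the inner product of the polynomial with $h-\theta$ simultaneously for all values of the variables in $[-2,2]$, with expected maximum error at most $\eta$.
\begin{itemize}
\item In round $t+1$, ask $\omega\rho(U)\rho(U')(Z(U)-Z(U'))$ as a polynomial in two sets of variables $U,U'$.
\item In round $t+2$, ask every $\Delta_j$ and every $\omega\bar\rho\rho\,\phi_a$ as polynomials in $U$. Their coefficients are $\cG_{t+1}$-measurable.
\item In round $s+2N+1$, ask $\Psi_j=\Omega\psi_j+(1-\Omega)$ for every $j$, using the final $\Omega$ and $\psi$.
\end{itemize}
This is at most $S=2^{O(mL^2)}$ queries in total. In the next three lemmas, the statements refer to the final $\Omega$ and $\psi$.

\subsection{The test is balanced}

\begin{lemma}\label{lem:bal}
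$|\E\ip{\Omega(\lambda\cdot\psi+g)}{h-\theta}|=O(kL^3\eta)$.
\end{lemma}
\begin{proof}
Initially this quantity is $O(k\eta)$. Step $t$ adds $\E\ip{\lambda\cdot\Delta+\omega\bar\rho\rho g}{h-\theta}$, which we show is $O(kL\eta)$.

The inner product is a linear form in $(\lambda,\kappa)$ with coefficients of size $O(k)$. After round $t+2$ these coefficients are known up to expected error $O(k\eta)$ in total, because $U$ is known by then. By (b), replacing $(\lambda,g)$ with $(\lambda^{t+2},g^{t+2})$ changes the expectation by $O(k\eta)$.

Next use $\lambda^{t+2}(C_l)=w'_l-\eta$ in \eqref{eq:inc}. By \eqref{eq:four}, at every $x$,
\[
\lambda^{t+2}\cdot\Delta+\omega\bar\rho\rho g^{t+2}=\omega\bar\rho\rho Z+\omega\rho\,\tilde\lambda\cdot(\psi^*-\psi)+O(n\eta).
\]
The error contributes $O(kL\eta)$. Also $\tilde\lambda\cdot(\psi^*-\psi)=-\tilde g-\tilde\lambda\cdot\psi=-\E[\rho Z\mid\cG_{t+1}]$. Draw $U'$ from the conditional law of $U$ given $\cG_{t+1}$, conditionally independently of everything else. The main terms then contribute $\E\,Y(U,U')$, where
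\[
Y(U,U')=\ip{\omega\rho(U)\rho(U')(Z(U)-Z(U'))}{h-\theta}.
\]
Round $t+1$ provides a $\cG_{t+1}$-measurable estimate $\hat Y$ with $\E\sup|Y-\hat Y|\le\eta$. Given $\cG_{t+1}$, the pair $(U,U')$ is exchangeable, so $\E\hat Y(U,U')=\E\hat Y(U',U)$. Since $Y$ is antisymmetric, $|\E\,Y(U,U')|\le\eta$.
\end{proof}

\subsection{The test has small cost}

\begin{lemma}\label{lem:cost}
$\E\sum_x\sum_j\lambda_j\cost_j(\psi_j)\le N(\Phi_s-\Phi_{s+2N})+O(kL^2\eta)$.
\end{lemma}
\begin{proof}
The classes $C_0$ contribute at most $4k\eta$ in total. On any other class the initial cost is zero, and step $t$ adds at most $b_l\cost_j(\psi_j^*)$. This bound is $\cG_{t+2}$-measurable and sums over $x$ to $O(k)$. By (b), we may therefore replace $\lambda$ with $\lambda^{t+2}$ at an error of $O(k\eta)$ per step.

For $l\ne0$ we have $\lambda^{t+2}(C_l)\,b_l\le\tilde\lambda(C_l)/4$. The $d_j$ in $C_l$ have the same sign and differ by a factor of at most $2$. Hence
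\[
\sum_{j\in C_l}\lambda^{t+2}_jb_l\cost_j(\psi_j^*)\le\frac{\tilde\lambda(C_l)}4\max_{j\in C_l}\cost_j(\psi^*_j)\le\sum_{j\in C_l}\tilde\lambda_j\cost_j(\psi_j^\circ).
\]
The sum over $l$ is at most $B(\tilde\lambda,\tilde g)$. By convexity, homogeneity and $\rho\le1$, this is at most $\E[B(\lambda^{t+2},g^{t+2})\mid\cG_{t+1}]$. Now apply \eqref{eq:breg} and sum over the $N$ steps.
\end{proof}

\subsection{The mass approaches one}

\begin{lemma}\label{lem:mass}
For every $x$, $\E[1-\Omega]=O(L^2\eta)$.
\end{lemma}
\begin{proof}
Let $\pi(v)=\min\{1,(v-1)^2\}$. For $v>0$,
\[
\frac{(1+v)^2}{4v}=1+\frac{(v-1)^2}{4v}\ge1+\frac{\pi(v)}8\ge e^{\pi(v)/16}.
\]
So $\sqrt v\,e^{\pi(v)/32}\le(1+v)/2$. The classes are $\cH_s$-measurable, so $\E[v_l\mid\cH_t]=1$ at every step. The product over all steps of $\sqrt{v_l}\,e^{\pi(v_l)/32}$ thus has expectation at most $1$. The product of the $v_l$ telescopes and is at least $\eta/3$. By Markov's inequality, $\sum_t\pi(v_l)\le64L$ except with probability $\eta$. By \eqref{eq:p}, except with probability $(n+N)\eta$,
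\[
\sum_t(1-\rho)\le64nL .
\]
Since $\rho\in[0,1]$, we have $\E[e^{-(1-\rho)}\mid\cG_{t+1}]\le e^{-(1-\bar\rho)/2}$. Multiplying over the steps and using Markov's inequality again, $\sum_t(1-\bar\rho)\le2\sum_t(1-\rho)+2L$ except with probability $\eta$.

When both bounds hold, $\sum_t\bar\rho\rho\ge N-192nL-2L\ge10L$. Each step multiplies $\Omega/(1-\Omega)$ by at least $1+\bar\rho\rho/4\ge e^{\bar\rho\rho/5}$. This ratio starts above $\eta$, so it ends above $\eta e^{2L}\ge1/\eta$.
\end{proof}

\subsection{Putting the pieces together}

Every $\Psi_j$ is asked, so $y_j\ge\ip{\Psi_j}{h-f_j}$. Therefore
\[
\lambda\cdot y+\ip gh\ \ge\ \ip{\lambda\cdot\Psi+g}{h-\theta}+\ip g\theta+\sum_j\lambda_j\ip{\Psi_j}{d_j}.
\]
We have $\lambda\cdot\Psi+g=\Omega(\lambda\cdot\psi+g)+(1-\Omega)(\|\lambda\|+g)$. Since $h\ge0$ and $0\le\|\lambda\|+g\le4$, the inner product of the second summand with $h-\theta$ is at least $-4\ip{1-\Omega}\theta$. Moreover,
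\[
\ip{\Psi_j}{d_j}\ge\|d_j\|-\sum_x\cost_j(\psi_j)-2\ip{1-\Omega}{|d_j|}.
\]
Both $\theta$ and $|d_j|$ are bounded by the fixed function $\sum_if_i$. By Lemma~\ref{lem:mass}, the terms containing $1-\Omega$ have expectation $O(kL^2\eta)$. Finally, $\E[\ip g\theta+\sum_j\lambda_j\|d_j\|]=\Phi_s$. Lemmas~\ref{lem:bal} and~\ref{lem:cost} now give
\[
\E[\lambda\cdot y+\ip gh]\ge\Phi_s-N(\Phi_s-\Phi_{s+2N})-O(kL^3\eta),
\]
and the theorem follows from \eqref{eq:window}. \qed

\section{Analysis of Theorem~\ref{thm:shrink} (Shrinking)}\label{app:shrink}

Take $T$ and $\eta$ from Theorem~\ref{thm:core}, and set
\[
\xi=\frac{\gamma}{(T+1)L},\qquad m=\Bigl\lceil\frac4{\gamma\xi}\Bigr\rceil=O(L^6/\gamma^2),\qquad\delta_1=\frac{\xi\eta^2}4,\qquad\delta_2=\frac{\eta^4}{2k+1}.
\]
Take $S$ from Theorem~\ref{thm:core} for this $m$, and let $S_1=S+8(T+1)S/\delta_2$.

\subsection{The algorithm and the discarded candidates}

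We consider $T$-round SQAs that ask $\phi_1,\dots,\phi_k$, so that $y\ge y^0$. The \emph{level} of $j$ is
\[
\ell_j=\bigl\lfloor\log_2\bigl(1+(y_j-y_j^0)/\sigma\bigr)\bigr\rfloor\in\{0,\dots,L-1\}.
\]
A \emph{forecast} is a family of $\cH_t$-measurable variables $c_{j,t}\in\{0,\dots,L\}$, for $j\in[k]$ and $0\le t\le T$. Call $j$ \emph{kept} if $c_{j,t}\le\ell_j$ for all $t$. Define
\[
\cP_1=\max_{\text{forecasts}}\ \E\sum_j\mu_j\Bigl(y_j+\one[j\text{ is kept}]+\xi\sum_tc_{j,t}\Bigr)\in[-2,4].
\]
By Fact~\ref{fact:sat}, there is an SQA $\cA$ of size $2^{O(mL^2)}=2^{O(L^8/\gamma^2)}$ that is $(S_1,\delta_1)$-saturated for $\cP_1$. We show that $\cA$ satisfies the theorem. From now on $y$, the levels and the word ``kept'' refer to $\cA$ and a fixed optimal forecast. Comparison with the zero forecast gives
\begin{equation}\label{eq:kept}
\E\,\mu\{j:j\text{ is not kept}\}\le\xi(T+1)L=\gamma .
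\end{equation}

\begin{lemma}\label{lem:forecast}
Consider an extension of $\cA$ by $S_1$ queries, with certified distances $y'$ and filtration $(\cG_t)$. Fix $t$, and let $E_j$ be the event that
\[
c_{j,t}<L\quad\text{and}\quad\Pr[j\text{ is kept and }\ell_j=c_{j,t}\mid\cG_t]\le\xi/2 .
\]
Then $\E\,\mu\cdot(y'-y)\le\delta_1$ and $\sum_j\mu_j\Pr[E_j]\le\eta^2/2$.
\end{lemma}
\begin{proof}
Extending can only increase the certified distances and the levels. Using the same forecast for the extension therefore increases the objective by at least $\E\,\mu\cdot(y'-y)$. This proves the first claim.

For the second, increase $c_{j,t}$ by one on $E_j$, for every $j$. The result is a forecast for the extension. The last term of the objective gains $\xi\sum_j\mu_j\Pr[E_j]$. A kept index $j$ can be lost only if $E_j$ holds and $\ell_j=c_{j,t}$, so the middle term loses at most half of this amount. Saturation gives $\frac\xi2\sum_j\mu_j\Pr[E_j]\le\delta_1$.
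\end{proof}

\subsection{A linear program and its dual}

For each outcome of $h$ and the answers of $\cA$, let $\nu_j=\mu_j2^{-\ell_j}\one[j\text{ is kept}]$ and
\[
\Gamma(q)=\sum_j\nu_j\Bigl[(G_j(q)-y_j)_++\gamma\bigl(\|q-f_j\|-\ip{\phi_j}{q-f_j}\bigr)-\gamma(y_j-y^0_j)\Bigr].
\]

\begin{lemma}\label{lem:lp}
$\E\min_q\Gamma(q)\le\gamma\sigma$.
\end{lemma}
\begin{proof}
For reals $a,b$ we have $(a+|b|)_+=\max\{ua+zb:|z|\le u\le1\}$. Given $|z_j|\le u_j\le1$, put
\[
\lambda_j=\nu_j(u_j+\gamma),\qquad\kappa_0=\sum_j\nu_jz_j,\qquad\kappa_j=-\gamma\nu_j\quad(j\in[k]).
\]
Then $\|\kappa\|\le\|\lambda\|\le2$, and $\Gamma(q)$ is the maximum over $(u,z)$ of $\sum_j\lambda_j(\|q-f_j\|-y_j)+\ip g{q-h}$. By linear programming duality we can choose $(u,z)$, for each outcome, so that
\begin{equation}\label{eq:dual}
\min_q\Gamma(q)=\Phi(\lambda,g)-\lambda\cdot y-\ip gh .
\end{equation}
This defines a weighting for $\cA$, and hence for all its extensions.

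For an extension with filtration $(\cG_t)$, let
\[
\cP_2=\sum_{t=0}^T\E\bigl\|\E[(\lambda,\kappa)\mid\cG_t]\bigr\|_2^2\in[0,8(T+1)].
\]
By Fact~\ref{fact:sat}, some extension $\cA'$ of $\cA$ by $S_1-S$ queries is $(S,\delta_2)$-saturated for $\cP_2$. By the Pythagorean identity for conditional expectations and the Cauchy--Schwarz inequality, $\cA'$ satisfies condition (b) of Theorem~\ref{thm:core}.

We check condition (a) for $\cA'$, using the events $E_j$ of Lemma~\ref{lem:forecast}. We always have $\lambda_j\le2\mu_j2^{-c_{j,t}}$. Outside $E_j$, either $c_{j,t}=L$ and $\lambda_j=0$, or
\[
\lambda_j^t\ge\gamma\mu_j2^{-c_{j,t}}\cdot\xi/2\ge\lambda_j/m .
\]
Hence $\E\|(\lambda-m\lambda^t)_+\|\le2\sum_j\mu_j\Pr[E_j]\le\eta^2$.

Theorem~\ref{thm:core} now gives an extension of $\cA'$ whose certified distances $y'$ satisfy $\E[\Phi(\lambda,g)-\lambda\cdot y'-\ip gh]\le O(kL^3\eta)$. It is an extension of $\cA$ by $S_1$ queries. Since $\lambda\le2\mu$, Lemma~\ref{lem:forecast} gives $\E\,\lambda\cdot(y'-y)\le2\delta_1$. By \eqref{eq:dual} and the choice of $L$, $\E\min\Gamma\le O(kL^3\eta)\le\gamma\sigma$.
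\end{proof}

\subsection{Averaging with the previous solution}

Let $q'$ minimize $\Gamma$. The middle term of $\Gamma$ is nonnegative, and $2^{-\ell_j}(y_j-y^0_j)\le2\sigma$. Lemma~\ref{lem:lp} thus gives
\[
\E\sum_j\nu_j(G_j(q')-y_j)_+\le3\gamma\sigma .
\]
A kept $j$ with $G_j(q')-y_j>\frac12(y_j-y_j^0+\sigma)$ contributes at least $\mu_j\sigma/2$ to this sum. Such indices therefore have expected mass at most $6\gamma$. By \eqref{eq:kept}, outside a set of expected mass at most $7\gamma$,
\[
G_j(q')-y_j\le\tfrac12(y_j-y_j^0+\sigma).
\]
Let $q^0$ attain $\bad_\sigma(y^0)$, and let $q=(q^0+q')/2$. If $j$ satisfies the last inequality and $G_j(q^0)\le y_j^0+\sigma$, then by convexity
\[
G_j(q)-y_j\le\tfrac12\bigl(\sigma-(y_j-y^0_j)\bigr)+\tfrac14(y_j-y_j^0+\sigma)\le\tfrac34\sigma .
\]
This proves the theorem. \qed

\section{Missing proofs from Section~\ref{sec:overall}}\label{app:final}

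\begin{proof}[Proof of Lemma~\ref{lem:dense}]
First fix a finitely supported prior, and let $\gamma=\beta/(200L)$. Start with $\phi_j=0$ and $\sigma=2$. The choice $q=f_1$ shows that $\bad_\sigma(y^0)=0$.

While $\sigma>\alpha$, run the SQA of Theorem~\ref{thm:shrink} for the current posterior. Then let $\phi_j$ be its query with the largest estimate $\hat y_j$ of $\ip\phi{h-f_j}$, and replace $\sigma$ by $4\sigma/5$.

For a small enough noise level, Chebyshev's inequality shows that all answers in a phase are within $\alpha/40$ of their means, except with probability $\gamma$. In that case the new $y_j^0$ and $\hat y_j$ are both at least $y_j-\alpha/20$. Each phase therefore increases $\E\bad_\sigma(y^0)$ by at most $8\gamma$. There are at most $L$ phases, so at the end $\E\bad_{3\alpha/2}(\hat y)\le8\gamma L=\beta/25$.

All these SQAs use a bounded number of samples. Their values $\E\bad_{3\alpha/2}(\hat y)$ are therefore uniformly Lipschitz in $h$. Apply the minimax theorem to the game in which one player picks such an SQA and the other picks $h$ from a sufficiently fine finite net. This gives a mixture of SQAs whose value is at most $\beta/20$ for every $h$.
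\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $f_j$ be a candidate closest to $h$, and let $V$ be the number of times its weight is doubled. By Lemma~\ref{lem:dense}, the expected total weight at the end is at most $k(1+\beta/20)^I$. Jensen's inequality gives $\E V\le\log_2k+I\beta/10$. So the randomly chosen $q$ satisfies $G_j(q)\le\hat y_j+3\alpha/2$, with $\hat y$ from the same iteration, except with probability $\E V/I\le0.6\beta$.

Choose $\tau=2^{-O(L^{10}/\beta^2)}$ so that all answers are within $\alpha/2$ of their means, except with probability $0.4\beta$. When both events hold, $G_j(q)\le\|h-f_j\|+2\alpha$, and Fact~\ref{fact:round} applies. There are $O(IL^6)=O(L^7/\beta)$ rounds. Each user sends one bit by randomized response, and the sample bound follows from the size and the noise level.

For a general domain, let $\bar f=\sum_if_i$. Partition the domain into finitely many cells by rounding every ratio $f_i/\bar f$ down to a multiple of $\alpha/k$, with one more cell where $\bar f=0$. Run the algorithm on the cells, and spread its output inside each cell in proportion to $\bar f$ (arbitrarily in the last cell). Neither coarsening nor spreading increases distances, and doing both moves each $f_i$ by at most $\alpha$ in $\ell_1$. Hence $\|\hat h-f_j\|\le\|h-f_j\|+3\alpha$, and it remains to rescale $\alpha$.
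\end{proof}

\end{document}
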